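# A sharp threshold for the order of robust coherent passive equalizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust coherent equalizer is a quantum filter which must recover the input of a communication channel for all admissible values of the channel parameters. The paper studies how many modes a linear passive equalizer needs when the channel is a passive network of $m$ cavities with constant but uncertain detunings. Let $\varrho\ge1$ be the ratio of the largest to the smallest input intensity, vacuum fluctuations included. An equalizer with $m$ modes, designed without regard to the uncertainty, comes arbitrarily close to $1+2\sqrt\varrho$ times the optimal root-mean-square error, or does better. For some channels with one signal mode and two received modes, every smaller factor requires exponentially many modes. At uniform temperature the threshold is therefore exactly 3. For some scalar channels, exponentially many modes are needed to improve at all on discarding the signal. Conversely, for fixed signal dimensions and intensities, $2^{O(m)}$ modes always suffice to reach the optimum within a fixed additive error.

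*Keywords:* Coherent equalization, robust control, Hamiltonian uncertainty, controller order, linear quantum systems

## 1 Introduction

A coherent equalizer is a quantum system placed at the output of a quantum communication channel in order to undo its distortions. The channel mixes a signal field $u$ with an environment field $w$ and delivers a field $y$. The equalizer mixes $y$ with vacuum noise and produces a field $\hat u$, which should be close to $u$ in the mean-square sense. This quantum counterpart of Wiener's problem was developed by Ugrinovskii and James [2, 3].

Ugrinovskii and Xiao [1] treat the design of passive equalizers as a two-disk $H_\infty$ problem. They use a static Youla parameter, so that the order of the filter does not grow beyond that of the underlying plant. Their method assumes an exact channel model. They test the resulting equalizer numerically against an uncertain cavity detuning, find that it performs well, and propose a general theory of robust coherent equalization as future work. The question addressed here is how much such a theory can gain while keeping the order moderate.

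To state the question formally, consider a channel with $m$ cavities whose vector of detunings $\Omega$ ranges over a box. Let $P_e$ be the power spectrum density of $\hat u-u$, and let

$$\gamma_N^2=\inf\ \sup_{\omega,\Omega}\ \lambda_{\max}(P_e),\qquad \gamma_\infty=\inf_N\gamma_N. \tag{1}$$

The first infimum is over linear time-invariant passive equalizers with at most $N$ modes. Suppose that all input intensities lie between $\sigma_-$ and $\sigma_+$, and put $\varrho=(1+\sigma_+)/(1+\sigma_-)$.

Several earlier results are related. Sufficient conditions for coherent $H_\infty$ control under Hamiltonian uncertainty are given in [4]. Robustness analysis with many uncertain parameters is NP-hard [5, 6], but this does not bound the size of a good filter. Stable compensators can need arbitrarily high order [7], and structured $H_\infty$ problems can have irrational optimal solutions [8]. These two results concern stabilizability and exact optimality, whereas our bounds hold with a fixed gap in performance. We know of no earlier lower bound on the order of robust coherent equalizers.

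The main contribution is the exact worst-case ratio that equalizers of subexponential order can guarantee. For channels which are stable at all admissible detunings, we prove the following.

- Every channel satisfies $\gamma_m\le(1+2\sqrt\varrho)\gamma_\infty$, by a design that uses only the nominal model (Theorem 1).
- For every $\beta<1+2\sqrt\varrho$ there are channels with one signal mode, two received modes and $36k+15$ cavities for which $\gamma_N<\beta\gamma_\infty$ requires $N$ of order at least $2^k$ (Theorem 2).
- There are scalar channels with $36k+14$ cavities for which no equalizer with fewer than $2^k$ modes is better than discarding $y$, while $O(2^k)$ modes give a fixed improvement (Theorem 3).
- For fixed signal dimensions, intensity bound and $\varepsilon>0$, every channel satisfies $\gamma_N^2\le\gamma_\infty^2+\varepsilon$ with $N=2^{O(m)}$ (Theorem 4).

Thus no synthesis method that returns filters of polynomial order has a better worst-case ratio than nominal design. This conclusion needs no complexity assumption. The channels that force it have many uncertain cavities and contain loops of very high finesse.

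Two ideas are borrowed. The triangle inequality in Theorem 1 is of the kind used in set-membership estimation [9] and in density estimation, where a factor 3 also arises [10]. Encoding quadratic equations in an uncertain feedback loop goes back to [5, 6]. We carry out such an encoding within a passive network, and use it to compute a high power of the frequency variable.

The paper is organized as follows. Section 2 sets out the problem. Section 3 constructs a small network with exponentially many possible resonances. Section 4 contains the main results, Section 5 gives a numerical instance, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Passive channels with uncertain detunings

We use the completely passive channel model of [1], with a detuning added to each of its $m$ modes:

$$\dot{\mathbf a}=A_\Omega\mathbf a+B\operatorname{col}(u,w),\qquad y=C\mathbf a+J\operatorname{col}(u,w),\qquad A_\Omega=A-i\operatorname{diag}(\Omega). \tag{2}$$

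The detunings are constant in time and range independently over $|\Omega_j|\le\delta_j$, where $\delta_j\ge0$. The nominal channel has $\Omega=0$. Any well-posed network of cavities, beam splitters and phase shifters has the form (2).

The fields $u$ and $y$ have $n$ and $n_y$ components. The inputs are uncorrelated thermal fields with intensity matrix $\Sigma=\operatorname{diag}(\Sigma_u,\Sigma_w)$. We absorb the transposes of [1] into this notation, and write $\Sigma_u=\sigma_u$ when $n=1$.

**Assumption 1.** The matrix $A_\Omega$ is Hurwitz for every admissible $\Omega$, and $\sigma_-I\le\Sigma\le\sigma_+I$ with $\sigma_-\ge0$.

Let $G=[G_{11}\ \ G_{12}]$ be the transfer function from $\operatorname{col}(u,w)$ to $y$. Passivity gives $GG^\dagger=I$ on the imaginary axis.

### 2.2 Robust coherent equalization problem

Only the transfer function from $y$ to $\hat u$ affects the error. It is called $H_{11}$ in [1], and we call it $H$.

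**Definition 1.** An *equalizer* is a stable proper rational $n\times n_y$ function $H$ with $\|H\|_\infty\le1$. Its *order* is its McMillan degree.

A passive quantum filter with $N$ modes gives an equalizer of order at most $N$. Conversely, by lossless embedding [11], an equalizer of order $N$ is a block of a stable paraunitary function of degree $N$. It is therefore physically realizable with $N$ modes.

With $X=H(i\omega)$, the error spectrum is [1, 2]

$$P_e=XG\Sigma G^\dagger X^\dagger-XG_{11}(I+\Sigma_u)-(I+\Sigma_u)G_{11}^\dagger X^\dagger+\Sigma_u+2I. \tag{3}$$

For a unit vector $x$ and $h=X^\dagger x$, the identity $GG^\dagger=I$ turns this into

$$x^\dagger P_ex=\big|(I+\Sigma)^{1/2}\big(G^\dagger h-\operatorname{col}(x,0)\big)\big|^2+1-|h|^2. \tag{4}$$

Put $\Lambda=4(1+\sigma_+)$. As a function of the contraction $X$, the number $\lambda_{\max}(P_e)$ is convex and $\Lambda$-Lipschitz, and lies in $[0,\Lambda]$.

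We write $\gamma(H)^2=\sup_{\omega,\Omega}\lambda_{\max}(P_e)$. The same supremum with $\Omega=0$ is denoted $\gamma_{\rm nom}(H)^2$. The trivial equalizer $H=0$ has $P_e=\Sigma_u+2I$.

### 2.3 A rational switching function

We will switch between constant filters by means of a stable function whose values are almost real. Its poles are spaced geometrically, as in Newman's approximation [12]. For a large integer $U$, let

$$\Theta(s)=\frac1U\sum_{j=1}^U\frac{s}{s+e^j}.$$

At $s=ix$, the $j$th fraction has real part $x^2/(x^2+e^{2j})$. It lies within $|x|e^{-j}$ of $0$ and within $e^j/|x|$ of $1$. Hence $\operatorname{Re}\Theta(ix)$ increases from $0$ to $1$ with $|x|$, and summing geometric series gives

$$\operatorname{Im}\Theta(ix)=O(1/U),\qquad \Theta(ix)=\begin{cases}O(1/U),&|x|\le1,\\ 1+O(1/U),&|x|\ge e^U.\end{cases} \tag{5}$$

On the unit disk we use

$$f(\zeta)=\frac{\Theta\big(\frac{1+\zeta}{1-\zeta}\big)-\Theta(1)}{1-\Theta(1)}.$$

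This function has degree $U$ and no poles in the closed disk. Since $\Theta(1)=O(1/U)$,

$$f(0)=0,\quad f(1)=1,\quad f(-1)=O(1/U),\quad \operatorname{dist}(f(\zeta),[0,1])=O(1/U)\ \text{ for }|\zeta|=1. \tag{6}$$

## 3 A resonator with exponentially many possible resonances

Fix $k\ge1$ and let $M=2^k$. The cavity

$$z(s)=\frac{s-\kappa_0}{s+\kappa_0},\qquad \kappa_0=\frac1{2M},$$

maps the right half-plane onto the unit disk. We have $z(i\omega)=e^{i\vartheta}$ at $\omega=\kappa_0\cot(\vartheta/2)$. So for $\alpha\in\{-1,i,-i\}$, the equation $z(i\omega)^M=\alpha$ has $M$ solutions, all with $|\omega|\le2/\pi$.

**Lemma 1.** Let $\alpha\in\{-1,i,-i\}$ and $0<\eta<1$. There is a passive network with $18k+7$ cavities, stable for all admissible detunings, whose transfer function $\Gamma$ from one input to one output has the following properties.

(a) If $z(i\omega)^M=\alpha$, then $\Gamma(i\omega)$ takes every value of modulus one as the detunings vary.

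(b) If $|z(i\omega)^M-\alpha|\ge\eta$, then $|\Gamma(i\omega)+1|\le\eta$ for all admissible detunings.

*Proof.* Consider a cavity $(s-1+i\Omega_j)/(s+1+i\Omega_j)$ with $|\Omega_j|\le1$. At any frequency $|\omega|\le1$, its phase ranges over an interval of length at least $2\arctan2>2\pi/3$. A cascade of three such cavities can therefore produce any phase. We call this cascade a *phase element*.

We first express the equation $z^M=\alpha$ through equalities of moduli. Let $v=(r,p_0,\dots,p_{k-1})\in\mathbf C^{k+1}$ and put $p_k=\alpha r$. Form a list of $6k+3$ pairs $(a_l(v),b_l(v))$ of linear forms. The pairs with $l=0,1,2$ are

$$(r,r),\qquad(r,p_0),\qquad(p_0,r).$$

For each $j=0,\dots,k-1$, the list also contains the following three pairs, each in both orders:

$$(p_j,\,r),\qquad(p_{j+1}-r+p_j,\ p_{j+1}-r-p_j),\qquad(p_{j+1}+r+ip_j,\ p_{j+1}+r-ip_j).$$

Consider the system

$$|a_l(v)|=|b_l(v)|\quad\text{for all }l. \tag{7}$$

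If $r=0$, it forces $v=0$. If $r=1$, it says that

$$|p_j|=1,\qquad\operatorname{Re}\big((p_{j+1}-1)\bar p_j\big)=0,\qquad\operatorname{Im}\big((p_{j+1}+1)\bar p_j\big)=0.$$

The last two equations together read $p_{j+1}\bar p_j=p_j$. Thus, for $r=1$, system (7) is equivalent to $p_j=p_0^{2^j}$ for all $j$ and $p_0^M=\alpha$.

Next we build a loop that is lossless exactly on the solutions of (7). The vector $a(v)$ is a permutation of $b(v)$. Hence there is a contraction $L$ which sends $b(v)$ to $a(v)$ and vanishes on the orthogonal complement of the range of $b(\cdot)$. Realize $L$ as a block of a constant unitary matrix, that is, by beam splitters and phase shifters [13].

Write $a=Lb$ for this device, and close the loops $b_l=\Delta_la_l$ for $l\ge1$. Here $\Delta_1=z(s)$, and the other $\Delta_l$ are distinct phase elements. Whenever all $|\Delta_l|\le1$, a solution of the loop equations satisfies

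$$|b_0|^2-|a_0|^2=\big(|b|^2-|Lb|^2\big)+\sum_{l\ge1}\big(|a_l|^2-|b_l|^2\big), \tag{8}$$

and every bracket is nonnegative. If $|a_0|\ge|b_0|$, all brackets vanish. Then $b=b(v)$ and $a=a(v)$ for a solution $v$ of (7) with $r=b_0$ and $p_0=\Delta_1r$.

Taking $b_0=0$ shows that the loop equations are nonsingular on the closed polydisk. The network is therefore well posed and stable for all detunings. Its gain $T=a_0/b_0$ is continuous on the polydisk, and $|T|\le1$.

Taking $b_0=1$ shows that $|T|=1$ implies $\Delta_1^M=\alpha$. Conversely, suppose $\Delta_1^M=\alpha$. Take the solution of (7) with $r=1$ and $p_0=\Delta_1$, and choose phases $\Delta_l$, $l\ge2$, with $b_l(v)=\Delta_la_l(v)$. This gives $T=1$.

Finally, put one more phase element $\zeta$ in series with $T$. Close a loop around both through a beam splitter with amplitude reflectivity $\mu<1$. This preserves stability and gives

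$$\Gamma=\frac{\zeta T-\mu}{1-\mu\zeta T},\qquad|\Gamma+1|\le\frac{2(1-\mu)}{1-|T|}.$$

Property (a) follows by taking $T=1$ and varying $\zeta$. On the compact set where all $|\Delta_l|=1$ and $|\Delta_1^M-\alpha|\ge\eta$, the maximum of $|T|$ is less than one. So (b) holds when $\mu$ is close enough to one. The network has $6k+2$ phase elements and one further cavity. $\square$

**Remark 1.** The tolerances need not be comparable to the linewidths. If $|\Omega_j|\le\delta\le1$, each cavity covers a phase interval of length at least $4\delta/5$. Then $\lceil8/\delta\rceil$ cavities make a phase element, and the size of the network remains linear in $k$.

## 4 The order of robust coherent equalizers

### 4.1 A guarantee for nominal design

We begin with the nominal problem at uniform temperature, which reduces to a standard $H_\infty$ problem.

**Lemma 2.** If $\Sigma=\sigma I$, the infimum of $\gamma_{\rm nom}$ over all equalizers equals its infimum over equalizers of order at most $m$.

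*Proof.* Let $H$ be an equalizer and put $d=\sigma+2-\gamma_{\rm nom}(H)^2$. If $d\le0$, the trivial equalizer is at least as good as $H$. Otherwise, with $F=HG_{11}$, equation (3) gives

$$\sigma HH^\dagger-(1+\sigma)(F+F^\dagger)+dI\le0 \tag{9}$$

on the extended imaginary axis. So $F+F^\dagger$ is uniformly positive there, and hence throughout the right half-plane. Thus $Z=F^{-1}H$ is a stable left inverse of $G_{11}$.

Choose a frequency and a unit vector $x$ with $|Z^\dagger x|=\ell:=\|Z\|_\infty$. Let $x'=(F^\dagger)^{-1}x$. Since $H^\dagger x'=Z^\dagger x$, the number $\lambda=\ell/|x'|$ is at most one. Evaluating (9) on $x'/|x'|$ gives

$$\sigma\lambda^2-2(1+\sigma)\lambda/\ell+d\le0. \tag{10}$$

For $\ell'>\ell$ and $t>0$, consider the problem of finding a stable $Z'$ with

$$\big\|[\,Z'\ \ \ t(Z'G_{11}-I)\,]\big\|_\infty<\ell'.$$

This is a standard $H_\infty$ problem for a plant of order $m$, and $Z$ solves it. A solvable strict $H_\infty$ problem has a solution whose order does not exceed that of the plant [14]. For such a solution, $H_0=\lambda Z'/\ell'$ is an equalizer of order at most $m$, and

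$$\gamma_{\rm nom}(H_0)^2\le\sigma\lambda^2-2(1+\sigma)\lambda/\ell'+2(1+\sigma)/t+\sigma+2.$$

Let $\ell'\to\ell$ and $t\to\infty$, and apply (10). $\square$

**Theorem 1.** Under Assumption 1, every equalizer $H_0$ satisfies

$$\gamma(H_0)\le\gamma_\infty+\sqrt\varrho\,\big(\gamma_\infty+\gamma_{\rm nom}(H_0)\big). \tag{11}$$

Moreover, $\gamma_m\le(1+2\sqrt\varrho)\gamma_\infty$, and equalizers establishing this bound can be chosen without knowledge of the tolerances $\delta_j$.

*Proof.* Fix $\omega$ and a unit vector $x$. By (4), $x^\dagger P_ex$ is the squared norm of

$$\epsilon(H,\Omega)=\operatorname{col}\Big((I+\Sigma)^{1/2}\big(G^\dagger h-\operatorname{col}(x,0)\big),\ \sqrt{1-|h|^2}\Big).$$

Let $\epsilon_-(H)$ be this vector for $\Omega=0$, with $\Sigma$ replaced by $\sigma_-I$. Let $\gamma_-(H)$ be the supremum of $|\epsilon_-(H)|$ over $\omega$ and $x$. Then $\gamma_-(H)\le\gamma_{\rm nom}(H)\le\gamma(H)$.

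The matrix $G^\dagger$ is an isometry for every $\Omega$. Therefore

$$|\epsilon(H_0,\Omega)-\epsilon(H,\Omega)|\le\sqrt\varrho\,|\epsilon_-(H_0)-\epsilon_-(H)|.$$

Two applications of the triangle inequality give

$$\gamma(H_0)\le\gamma(H)+\sqrt\varrho\,\big(\gamma(H)+\gamma_-(H_0)\big).$$

Taking the infimum over $H$ proves (11), even with $\gamma_-(H_0)$ in place of $\gamma_{\rm nom}(H_0)$.

By Lemma 2, equalizers of order at most $m$ bring $\gamma_-(H_0)$ arbitrarily close to $\inf_H\gamma_-(H)\le\gamma_\infty$. The functional $\gamma_-$ does not involve the tolerances. $\square$

Inequality (11) applies in particular to the equalizers produced by Algorithm 1 of [1].

### 4.2 Exponential lower bounds

We now show that the constant in Theorem 1 is sharp. The channel will have two outputs, the second of which is delayed by the cavity $z(s)$. A causal filter cannot undo this delay at all frequencies, but it can do so on narrow bands, at a cost in modes for each band. The resonators of Lemma 1 make the second output necessary on $2^k$ bands.

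**Theorem 2.** Let $0\le\sigma_-\le\sigma_u\le\sigma_+$ and $1<\beta<1+2\sqrt\varrho$. There are constants $\bar\gamma,c,U>0$ with the following property. For every $k\ge1$ there is a channel satisfying Assumption 1, with $n=1$, $n_y=2$, $m=36k+15$ and signal intensity $\sigma_u$, such that

$$\gamma_N\le\bar\gamma\ \text{ if }N\ge U2^k,\qquad\qquad\gamma_N\ge\beta\bar\gamma\ \text{ if }N+1\le c\,2^k.$$

*Proof.* **The constants.** Define

$$E_\pm(t)=(1+\sigma_u)(1-\cos t)^2+(1+\sigma_\pm)\sin^2t.$$

For small $\varphi>0$, choose $\psi\in(0,\varphi]$ with $E_+(\psi)=E_-(\varphi)$, and put $\theta=2\varphi+\psi$. As $\varphi\to0$ we have $\psi/\varphi\to\varrho^{-1/2}$, and so

$$E_+(\theta)/E_-(\varphi)\to(1+2\sqrt\varrho)^2.$$

We can therefore fix $\varphi$ and $\bar\gamma$ such that

$$E_-(\varphi)<\bar\gamma^2<E_+(\theta)/\beta^2,\qquad(1+\sigma_u)\cos\theta\ge\sigma_u\cos^2\theta+\sigma_+\sin^2\theta. \tag{12}$$

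**The channel.** Introduce the matrices

$$Y_0=\begin{bmatrix}\cos\varphi&-\sin\varphi&0\\ \sin\varphi&\cos\varphi&0\end{bmatrix},\qquad Y_1=\begin{bmatrix}\cos\theta&0&-\sin\theta\\ \sin\theta&0&\cos\theta\end{bmatrix},$$

and the rows

$$X_0=(1,0),\qquad X_*=(\cos2\varphi,\sin2\varphi),\qquad X_\perp=(-\sin2\varphi,\cos2\varphi).$$

Put $g_j=X_*Y_j$ and $d_j=X_\perp Y_j$ for $j=0,1$. Each pair $g_j,d_j$ is orthonormal, and

$$g_0=(\cos\varphi,\sin\varphi,0),\qquad g_1=(\cos\psi,0,-\sin\psi).$$

Let $R_1=I-2v_1v_1^T$ be the real reflection with $g_0R_1=g_1$. The unit rows $d_0$ and $d_1R_1$ are both orthogonal to $g_0$. Hence there is a real reflection $R_2=I-2v_2v_2^T$ with $g_0R_2=g_0$ and $d_0R_2=d_1R_1$. It follows that $Y_0R_2R_1=Y_1$.

Take two copies $\Gamma_1,\Gamma_2$ of the network in Lemma 1, with $\alpha=-1$ and with $\eta$ to be chosen below. Passing the component along $v_j$ of a three-mode field through $-\Gamma_j$ realizes the matrix

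$$R_j(\Gamma_j)=I-(1+\Gamma_j)v_jv_j^T.$$

The channel acts on the signal and on two environment modes, of intensities $\sigma_-$ and $\sigma_+$ in that order, by

$$\operatorname{diag}(1,z)\,Y_0\,R_2(\Gamma_2)\,R_1(\Gamma_1). \tag{13}$$

All remaining inputs, which enter through the resonators, have intensity $\sigma_-$. The channel has $2(18k+7)+1$ cavities and satisfies Assumption 1.

For an equalizer $H$, put $X=H\operatorname{diag}(1,z)$ and $g=XY_0R_2(\Gamma_2)R_1(\Gamma_1)$. By (4), the error spectrum is

$$Q(X,\Gamma_1,\Gamma_2)=|(g-e_1)W|^2+(1+\sigma_-)(|X|^2-|g|^2)+1-|X|^2,$$

where $e_1=(1,0,0)$ and $W^2=\operatorname{diag}(1+\sigma_u,1+\sigma_-,1+\sigma_+)$. The function $Q$ does not depend on $k$. It is convex and $\Lambda$-Lipschitz in $X$ on the unit ball.

**An equalizer of high order.** We claim that

$$Q(X_0,-1,-1)=E_-(\varphi),\qquad Q(X_*,\Gamma_1,\Gamma_2)\le E_-(\varphi)\quad\text{for }|\Gamma_1|,|\Gamma_2|\le1. \tag{14}$$

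The first relation is immediate. For the second, $g_0v_2=0$ gives

$$g=\tfrac12(g_0+g_1)+\tfrac12\Gamma_1(g_1-g_0).$$

The real rows $g_0,g_1$ have equal norms. So do the real rows $(g_0-e_1)W$ and $(g_1-e_1)W$, by the choice of $\psi$. In each case the sum is orthogonal to the difference. Consequently

$$Q(X_*,\Gamma_1,\Gamma_2)=E_-(\varphi)-\tfrac14(1-|\Gamma_1|^2)\Big(|(g_1-g_0)W|^2-(1+\sigma_-)|g_1-g_0|^2\Big).$$

Since $W^2\ge(1+\sigma_-)I$, this proves (14).

With $f$ as in (6), define

$$\chi=f(-z^M),\qquad\tilde X=(1-\chi)X_0+\chi X_*,\qquad H=\frac{\tilde X\operatorname{diag}(1,z^{-1})}{\|\tilde X\|_\infty}.$$

The second entry of $\tilde X$ vanishes at $z=0$, so $H$ is stable. Its order is at most $UM$, and $\|\tilde X\|_\infty=1+O(1/U)$.

Choose $\eta\le1/U$ so that $|f(\zeta)-1|\le1/U$ whenever $|\zeta|=1$ and $|\zeta-1|<\eta$. At each frequency one of two cases holds.

- If $|z^M+1|<\eta$, then $X=X_*+O(1/U)$.
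- Otherwise $\Gamma_1,\Gamma_2=-1+O(1/U)$, and $X$ is within $O(1/U)$ of the segment from $X_0$ to $X_*$.

In both cases (14) and convexity give $Q\le E_-(\varphi)+O(1/U)$, uniformly in $k$ and $\Omega$. Hence $\gamma(H)\le\bar\gamma$ for some $U$ independent of $k$.

**Equalizers of low order.** Let $H=(h_1,h_2)$ have order at most $N$. Regard $X=(h_1,zh_2)$ as a function of $z$ on the disk.

At each of the $M$ roots of $z^M=-1$, some admissible detuning gives $\Gamma_1=\Gamma_2=1$. Let $(x_1,x_2)$ be the average of $X$ over these roots. By convexity,

$$\gamma(H)^2\ge Q\big((x_1,x_2),1,1\big)\ge Q\big((x_1,0),1,1\big)-\Lambda|x_2|.$$

Since $Y_0R_2R_1=Y_1$,

$$Q\big((x_1,0),1,1\big)=(\sigma_u\cos^2\theta+\sigma_+\sin^2\theta)|x_1|^2-2(1+\sigma_u)\cos\theta\operatorname{Re}x_1+\sigma_u+2.$$

By (12), the minimum over $|x_1|\le1$ is attained at $x_1=1$. It equals $E_+(\theta)$.

To bound $x_2$, we use the counting argument behind Spijker's lemma [15]. For real $\tau$, the function $\operatorname{Re}(e^{i\tau}zh_2)$ on the unit circle has mean zero, because $zh_2$ is analytic in the disk and vanishes at the origin. Its values lie in $[-1,1]$. Unless it is constant, it takes each value at most $2(N+1)$ times. Its total variation is thus at most $4(N+1)$.

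An average over $M$ equally spaced points differs from the mean by at most the total variation divided by $M$. Since $\tau$ is arbitrary, $|x_2|\le4(N+1)/M$. We obtain

$$\gamma_N^2\ge E_+(\theta)-4\Lambda(N+1)2^{-k}. \tag{15}$$

The theorem follows with $c=(E_+(\theta)-\beta^2\bar\gamma^2)/(4\Lambda)$. $\square$

The example in [1] has one signal mode and one received mode. Exponential order can be necessary in that setting as well.

**Theorem 3.** There is an absolute constant $U$ with the following property. For every $k\ge1$ there is a channel with $n=n_y=1$ and $m=36k+14$, stable for all admissible detunings, such that for all input intensities $\Sigma\le\sigma_+I$,

$$\gamma_N^2=\sigma_u+2\ \text{ if }N<2^k,\qquad\gamma_N^2\le\sigma_u+2-\frac1{144(1+\sigma_+)}\ \text{ if }N\ge U2^{k+1}.$$

*Proof.* Let $\Gamma_\pm$ be the networks of Lemma 1 with $\alpha=\pm i$ and $\eta<1/4$. A three-arm interferometer with power splitting $3:4:4$ gives

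$$G_{11}=(3+4i\Gamma_+-4i\Gamma_-)/11.$$

Suppose $\gamma(H)^2<\sigma_u+2$. By (3), $\operatorname{Re}(HG_{11})>0$ for all $\omega$ and $\Omega$.

At a root of $z^M=i$, fix the detunings of $\Gamma_-$ and vary those of $\Gamma_+$. The values of $11G_{11}$ include a circle of radius 4 whose center is at distance less than 1 from $3+4i$. This circle meets the positive imaginary axis, so $\operatorname{Im}H<0$ at the root. In the same way, $\operatorname{Im}H>0$ at every root of $z^M=-i$.

The two sets of roots interlace, so $\operatorname{Im}H$ has at least $2M$ zeros on the unit circle. If $H$ has order $N$, it has at most $2N$ such zeros. Thus $N\ge M$. Since $H=0$ attains $\sigma_u+2$, the first claim follows.

For the second claim, take

$$\tilde H=\tfrac15\big(3-4if(-iz^M)+4if(iz^M)\big),$$

and choose $\eta$ sufficiently small in terms of $U$. By (6), $\|\tilde H\|_\infty\le1+O(1/U)$. Up to errors $O(1/U)$, the following holds.

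- Where $|z^M\mp i|<\eta$, we have $\tilde H=(3\mp4i)/5$ and $|11G_{11}-(3\pm4i)|\le4$. So $\operatorname{Re}(\tilde HG_{11})\ge1/11$.
- Elsewhere, $G_{11}=3/11$ and $\operatorname{Re}\tilde H=3/5$. So $\operatorname{Re}(\tilde HG_{11})=9/55$.

For a large absolute $U$, normalizing $\tilde H$ gives an equalizer $H$ of order at most $2UM$ with $\operatorname{Re}(HG_{11})\ge1/12$. For $\lambda=1/(12(1+\sigma_+))$, equation (3) yields

$$\gamma(\lambda H)^2\le\sigma_+\lambda^2-\lambda/6+\sigma_u+2\le\sigma_u+2-\lambda/12.\qquad\square$$

### 4.3 An exponential upper bound

It remains to show that the required order cannot grow faster than exponentially, however narrow the resonances are. The main step is an approximation lemma. Its bound depends on the number of frequency bands but not on their widths.

**Lemma 3.** Let $\mathcal E\subset\mathbf R$ consist of $V\ge2$ points, and let $H$ be an equalizer. For $\omega\notin\mathcal E$, let $K(\omega)$ be the closed convex hull of the values $H(i\omega')$, where $\omega'$ ranges over the component of $\mathbf R\setminus\mathcal E$ containing $\omega$. For every $0<\varepsilon<1$ there is an equalizer $R$ of order $O(nV^{20}\varepsilon^{-6})$ with

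$$\operatorname{dist}(R(i\omega),K(\omega))\le\varepsilon\quad\text{for all }\omega\notin\mathcal E.$$

*Proof.* Let $U\ge V^2$ be a large integer. For $a\in\mathcal E$, let $D_a$ be the set of distances from $a$ to the other points of $\mathcal E$.

Given $\omega\notin\mathcal E$, choose a nearest point $a\in\mathcal E$ and put $t=|\omega-a|$. Call $\omega$ *regular* if $t$ is within a factor $e^U$ of an element of $D_a$.

**Regular frequencies.** List the points $p=ia+de^j$ with $a\in\mathcal E$, $d\in D_a$ and $j$ an integer, $|j|\le U$. Their number is $\ell\le3UV^2$. Define

$$S(s)=\sum_p\frac1{s+\bar p},\qquad\phi(s)=s+\frac1{US(s)},\qquad\Pi(s)=\prod_p\Big(\frac{s-p}{s+\bar p}\Big)^{U^2\ell^2}.$$

The function $\phi$ has degree at most $\ell$ and maps the right half-plane into itself.

Let $\omega$ be regular. Some listed point $p$ has imaginary part $a$ and real part between $t/e$ and $et$. Hence $\operatorname{Re}S(i\omega)\ge1/(4t)$. Also $|S(i\omega)|\le\ell/t$, because $a$ is a nearest point. Thus $s'=\phi(i\omega)$ satisfies

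$$|s'-i\omega|\le\frac{4t}U,\qquad\operatorname{Re}s'\ge\frac t{4U\ell^2}.$$

The interval $(\omega-t,\omega+t)$ avoids $\mathcal E$. By the first bound, it carries all but $O(1/U)$ of the Poisson measure of $s'$. So $H(s')$ is within $O(1/U)$ of $K(\omega)$. The two bounds also give

$$1-\Big|\frac{s'-p}{s'+\bar p}\Big|^2=\frac{4\operatorname{Re}s'\operatorname{Re}p}{|s'+\bar p|^2}\ge\frac{c_0}{U\ell^2}$$

with an absolute constant $c_0>0$. Hence $|\Pi(s')|\le e^{-c_0U/2}=O(1/U)$.

Let $F$ be the antistable part of $H/\Pi$. It has degree at most $n\deg\Pi$, and its distance from $H_\infty$ is at most one. By the rational form of Nehari's theorem [16], there is a stable $F'$ with $\deg F'\le\deg F$ and $\|F+F'\|_\infty\le1$.

Then $H'=\Pi(F+F')$ is an equalizer of order at most $3n\deg\Pi$. The function $(H'-H)/\Pi$ is stable and bounded by 2, so $\|H'(s')-H(s')\|\le2|\Pi(s')|$.

The equalizer $R=H'\circ\phi$ therefore has order $O(nU^2\ell^4)$. It is within $O(1/U)$ of $K(\omega)$ at every regular frequency.

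**The other frequencies.** A *gap* is a point $a\in\mathcal E$ together with a component $(r,r')$ of $(0,\infty)\setminus D_a$ such that $r'>e^{2U}r$. The cases $r=0$ and $r'=\infty$ are included. There are at most $V^2$ gaps. Every nonregular $\omega$ satisfies

$$re^U\le|\omega-a|\le r'e^{-U} \tag{16}$$

for some gap.

For each gap choose $\rho$ with $[\rho,\rho e^U]\subset(r,r')$, and form the constant contraction

$$X=\frac1U\int_0^UH(ia+\rho e^\tau)\,d\tau.$$

By Cauchy's theorem, shifting the path by $\pm i\pi/2$ changes this average by at most $\pi/U$. The shifted integrals average $H$ over frequencies in $a\pm(r,r')$, and these two intervals avoid $\mathcal E$. Hence

$$\operatorname{dist}(X,K(\omega))\le\pi/U\quad\text{whenever }r<|\omega-a|<r'. \tag{17}$$

Associate with the gap the function

$$\chi(s)=\Theta\Big(\frac{s-ia}r\Big)-\Theta\Big(\frac{e^U(s-ia)}{r'}\Big).$$

The first term is read as 1 if $r=0$, and the second as 0 if $r'=\infty$. By (5) and the monotonicity of $\operatorname{Re}\Theta$, the value $\chi(i\omega)$ is within $O(1/U)$ of a number $\chi_0(\omega)\in[0,1]$. This number can be taken to be 0 unless $r<|\omega-a|<r'$, and to be 1 on the range (16).

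Process the gaps in any order, each time replacing $R$ by $(1-\chi)R+\chi X$.

To estimate the result at a fixed $\omega$, first run this recursion with $\chi_0$ in place of $\chi$. All values then remain contractions. By (17) and convexity, a bound of order $1/U$ on the distance to $K(\omega)$ is preserved by every step, with no growth in the constant. Such a bound holds from the start if $\omega$ is regular. Otherwise it holds after a step at which (16) applies.

Restoring $\chi$ introduces an error. Each step multiplies this error by at most $1+O(1/U)$ and adds $O(1/U)$. The total error is thus $O(V^2/U)$. Dividing by $1+O(V^2/U)$ makes the final function a contraction.

Each step adds at most $2nU$ to the order. Taking $U$ to be a large multiple of $V^2/\varepsilon$ gives the stated accuracy, with order $O(nU^6V^8)=O(nV^{20}\varepsilon^{-6})$. $\square$

**Theorem 4.** For every $n,n_y,\sigma_+$ and $\varepsilon>0$ there is a constant $C_0$ with the following property. If a channel with these dimensions satisfies Assumption 1 and has $m$ modes, of which $m'$ have nonzero tolerance, then $\gamma_N^2\le\gamma_\infty^2+\varepsilon$ for some

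$$N\le C_0\min\big\{2^{127m},\ (4m+4)^{40(m'+n+1)}\big\}.$$

*Proof.* For a contraction $X$, let $q(X,\omega)=\max_\Omega\lambda_{\max}(P_e)$, with $P_e$ given by (3). Fix a small $\eta>0$ and a finite $\eta$-net of the $n\times n_y$ contractions. Let $\mathcal E$ consist of $0$, $1$ and the boundary points of all the sets

$$\{\omega:\ q(X,\omega)\ge\tau\},\qquad X\text{ in the net},\quad\tau\in\eta\mathbf Z\cap[0,\Lambda]. \tag{18}$$

We count these points by Milnor's bound [17]. A subset of $\mathbf R^d$ defined by equations of degree at most $D$ has at most $D(2D-1)^{d-1}$ connected components.

Each set (18) is the projection to the $\omega$-axis of the real algebraic set

$$\Omega_j^2+t_j^2=\delta_j^2,\qquad|x|^2=1,\qquad(i\omega I-A_\Omega)^\dagger\xi=C^\dagger X^\dagger x,\qquad x^\dagger P_ex-\tau=t_0^2.$$

Here $x\in\mathbf C^n$, $\xi\in\mathbf C^m$, and $x^\dagger P_ex$ is given by (4) with $G^\dagger h=J^\dagger X^\dagger x+B^\dagger\xi$. These are quadratic equations in $4m+2n+2$ real variables. So (18) is a union of at most $3^{4m+2n+2}$ intervals.

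Alternatively, eliminate $\xi$, clear the denominator $|\det(i\omega I-A_\Omega)|^2$, and rescale $t_0$. This leaves equations of degree at most $2m+2$ in $2(m'+n+1)$ variables. The two counts give

$$V=|\mathcal E|\le C_1\min\big\{81^m,\ (4m+4)^{2(m'+n+1)}\big\},$$

where $C_1$ depends only on $n,n_y,\sigma_+$ and $\eta$.

On a component of $\mathbf R\setminus\mathcal E$, the function $q(X,\cdot)$ varies by at most $\eta$ when $X$ is in the net. It therefore varies by at most $(1+2\Lambda)\eta$ for every contraction $X$.

Choose $H$ with $\gamma(H)^2\le\gamma_\infty^2+\eta$. By convexity,

$$q(X,\omega)\le\gamma_\infty^2+(2+2\Lambda)\eta\quad\text{for all }X\in K(\omega).$$

Lemma 3 now gives an equalizer $R$ of order $O(nV^{20}\eta^{-6})$ with $\gamma(R)^2\le\gamma_\infty^2+(2+3\Lambda)\eta$. The frequencies in $\mathcal E$ are covered by continuity. It remains to take $\eta$ small and to note that $81^{20}<2^{127}$. $\square$

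**Remark 2.** For scalar channels and a sufficiently small fixed additive error, Theorems 3 and 4 show that the worst-case order is $2^{\Theta(m)}$. If the number of uncertain detunings is bounded, as in the experiment of [1], an order polynomial in $m$ suffices. We have not tried to optimize the exponents.

## 5 Illustrative example

Let every input have intensity $0.1$, which is the signal intensity used in [1]. Then $\varrho=1$, $\Lambda=4.4$ and $E_\pm(t)=2.2(1-\cos t)$.

In the channel (13), take $\varphi=\psi=\pi/9$, so that $\theta=\pi/3$. The second condition in (12) holds, and

$$E_-(\varphi)<0.1327,\qquad E_+(\theta)=1.1.$$

Choose $U$ and $\eta$ as in the proof of Theorem 2, so that the high-order equalizer has $\gamma(H)^2\le0.133$. With $k=40$ the channel has 1455 cavities, and the following bounds hold.

| Number of modes $N$ | Mean-square error $\gamma_N^2$ | Source |
|---|---|---|
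| $1455$ | at most $1.197$ | Theorem 1 |
| $10^9$ | at least $1.08$ | inequality (15) |
| $U\cdot2^{40}$ | at most $0.133$ | Theorem 2 |

The trivial equalizer has error $2.1$. A nominal design of the same order as the channel brings the error below $1.2$. A billion modes, used with full knowledge of the tolerances, improve on that figure by at most ten percent. Yet the optimum is at least nine times smaller than $1.2$.

## 6 Conclusions

The paper has determined how far the nominal approach of [1] can be improved, in the worst case, under constant uncertain detunings. Equalizers of the same order as the channel approach the ratio $1+2\sqrt\varrho$ to the robust optimum. Any smaller ratio can require exponentially many modes. For fixed signal dimensions, intensities and additive accuracy, exponentially many are enough.

A robust synthesis method with a better guarantee and moderate order must therefore restrict the class of channels, for example by bounding the number of uncertain cavities. Two questions remain open. Our proof that the constant is sharp uses two received modes, and the best constant for scalar channels may be smaller. The lower bounds also rely on the detunings being constant, and we have not studied detunings that drift in time.
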